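\documentclass[times,10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Equivalence of stochastic and deterministic policies by associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stochastic policy becomes deterministic when the parameters of its control distribution are treated as the controls of a new MDP. Todorov showed that this conversion preserves the controlled state transitions and the state value function, and hence the policy gradient. Here we prove his theorem by moving a pair of parentheses. Sampling the control is an averaging operator, which one MDP groups with the policy while the other groups it with the dynamics and cost. Earlier proofs rely on uniqueness for the Bellman equation, or on a comparison of two random trajectories. Ours needs neither. It covers the discounted, first-exit and average settings together, without assuming boundedness, compactness or continuity.
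\end{abstract}

\section{Introduction}

Stochastic \cite{sutton1999} and deterministic \cite{silver2014} policies have separate policy gradient theorems, which have led to separate families of algorithms. Todorov \cite{todorov2025a} connected the two by constructing, from any MDP with a stochastic policy, an MDP with a deterministic policy that has the same state transitions and state values. He, Mahmood and White \cite{he2026} found the same construction concurrently. Here we give a simpler proof of this equivalence, which is Theorem 1 in \cite{todorov2025a}. We first write the definitions of policy evaluation as products of averaging operators. The three hypotheses of the theorem then turn out to share a factor, and both conclusions follow by regrouping it. The construction and the notation are not new; our contribution is the shorter argument, which we compare with the existing ones in the Discussion.

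\section{Background: Policy evaluation in operator form}

Consider an MDP with state $x$, control $u$, dynamics $p(dx'|x,u)$ and step cost $\ell(x,u)$, under a policy $\pi(du|x,\theta)$. All functions are Borel measurable and all conditional distributions are probability kernels. Point masses are allowed, so the policy or the dynamics may be deterministic. We hold $\theta$ fixed and usually omit it.

The dynamics and the policy act on functions by averaging:
\begin{equation}
(p h)(x,u) \equiv \int p(dx'|x,u) \, h(x'), \qquad (\pi g)(x) \equiv \int \pi(du|x) \, g(x,u)
\end{equation}
Products of operators denote composition. Thus $\pi p$ is the controlled state transition kernel $P$, and $\pi \ell$ is the mean step cost, which we take to exist.

Expectations along a trajectory started at $x$ are defined by integrating over $u_0, x_1, u_1, \ldots$, each conditional on its predecessors. For $\ell \geq 0$ this definition reads:
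\begin{equation}\label{step}
\mathbb{E}_x \left[ \ell(x_t,u_t) \right]
= \int \pi(du_0|x) \int p(dx_1|x,u_0) \cdots \int \pi(du_t|x_t) \, \ell(x_t,u_t)
= \left[ (\pi p)^t (\pi \ell) \right](x)
\end{equation}
For a signed cost, apply (\ref{step}) to the positive and negative parts $\ell^+, \ell^-$ and subtract. The formula therefore holds whenever its left side exists.

In the \emph{episodic} setting, the state value function is:
\begin{equation}\label{epi}
v(x) \equiv \mathbb{E}_x \left[ \sum\nolimits_{t=0}^\infty \gamma^t \ell(x_t,u_t) \right]
= \sum\nolimits_{t=0}^\infty \gamma^t \left[ (\pi p)^t (\pi \ell) \right](x)
\end{equation}
Here $\gamma \in (0,1]$, and first-exit problems are included by ending each episode in an absorbing state with zero cost. We follow the usual convention \cite{puterman1994} that $v(x)$ exists when the expectation is finite for at least one of $\ell^+, \ell^-$. The second equality is monotone convergence for each of these parts, followed by (\ref{step}).

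In the \emph{average} setting, the cost per step $J$ is the mean of $\pi \ell$ under the stationary distribution of $\pi p$. The differential value function is defined, as in \cite{todorov2025b}, by:
\begin{equation}\label{ave}
J + v = \pi \ell + (\pi p) v
\end{equation}
Adding a constant to $v$ preserves (\ref{ave}), so a rule for selecting a solution is part of the definition. When two MDPs are compared, the same rule is understood for both.

Note that $\pi, p, \ell$ enter (\ref{step}, \ref{epi}, \ref{ave}) only through the two products $\pi p$ and $\pi \ell$.

\subsection{Background notes}

Some authors define values directly from the sequence (\ref{step}). The episodic value is then its discounted sum, $J$ is its Ces\`aro limit, and the differential value is the sum of its deviations from $J$. Others define the episodic value as a selected solution of the Bellman equation $v = \pi \ell + \gamma (\pi p) v$. Each variant again involves only $\pi p$ and $\pi \ell$, so the proof below applies to it unchanged.

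Why avoid uniqueness for the Bellman equation? In continuous problems it requires additional work. Take the scalar system $x' = x/\gamma + u$ with $\gamma < 1$, cost $u^2$ and policy $u \sim \mathcal{N}(0,1)$. Its Bellman equation is solved by $(1-\gamma)^{-1} + cx$ for every constant $c$. An argument by uniqueness must therefore choose a class of functions, prove uniqueness within that class, and check that both value functions belong to it.

\section{Equivalence for general MDPs}

The intuition comes from following a single time step. The density parameters $\eta$ are computed from the state, a control $u$ is sampled, and the system moves:
\begin{equation}
x \xrightarrow{\quad \pi_D \quad} (x,\eta) \xrightarrow{\quad K \quad} (x,u) \xrightarrow{\quad p_S \quad} x'
\end{equation}
The stochastic formulation (S) calls the first two arrows the policy. The deterministic formulation (D) calls the last two arrows the dynamics. The product of the three arrows does not depend on this choice.

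\begin{theorem}[Todorov \cite{todorov2025a}]
Let $x, u, \eta, \theta$ be real vectors of arbitrary finite dimensions. Suppose an S-MDP with state $x$, control $u$, cost $\ell_S(x,u)$ and dynamics $p_S(\cdot|x,u)$ is run under the stochastic policy:
\begin{equation}\label{policy}
\pi_S(u|x,\theta) = \tilde{\pi}\left(u|\mu(x,\theta)\right)
\end{equation}
where $\tilde{\pi}(\cdot|\eta)$ is a family of densities and $\mu$ is a function. Form the D-MDP with the same state, control $\eta$, and cost and dynamics:
\begin{equation}\label{model}
\ell_D(x,\eta) \equiv \int \tilde{\pi}(u|\eta) \, \ell_S(x,u) \, du, \qquad
p_D(\cdot|x,\eta) \equiv \int \tilde{\pi}(u|\eta) \, p_S(\cdot|x,u) \, du
\end{equation}
and run it under the deterministic policy $\eta = \mu(x,\theta)$. Then the controlled state transitions and the state value functions, episodic or average, agree at every $x$ and $\theta$:
\begin{equation}
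P_S(\cdot|x,\theta) = P_D(\cdot|x,\theta), \qquad v_S(x,\theta) = v_D(x,\theta)
\end{equation}
\end{theorem}

\noindent \textbf{Proof.} The deterministic policy acts as $(\pi_D g)(x) = g(x,\mu(x,\theta))$. Define $(Kg)(x,\eta) \equiv \int \tilde{\pi}(u|\eta) \, g(x,u) \, du$. Then (\ref{policy}) says that $\pi_S = \pi_D K$, while (\ref{model}) says that $p_D = K p_S$ and $\ell_D = K \ell_S$. Hence:
\begin{equation}\label{assoc}
\pi_S \, p_S = \pi_D K p_S = \pi_D \, p_D, \qquad \pi_S \, \ell_S = \pi_D K \ell_S = \pi_D \, \ell_D
\end{equation}
The first identity is $P_S = P_D$. The two together make (\ref{epi}) the same series, and (\ref{ave}) the same definition, for both MDPs. So $v_S = v_D$. $\square$

\begin{corollary}
Given a common initial distribution $p_0$, the two MDPs have the same state distributions $p_0 P^t$, and thus the same visitation densities. They also have the same stationary distributions and the same performance $J(\theta)$, which in the episodic setting is the mean of $v$ under $p_0$. Since $\theta$ was arbitrary, $\nabla_\theta J_S = \nabla_\theta J_D$ wherever either gradient exists.
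\end{corollary}

\noindent When $p_S$ has a density, applying $\pi_S = \pi_D K$ to the function $p_S(x'|\cdot,\cdot)$ shows that the transition densities agree at every $x'$.

The operator $K$ also accounts for the difference between the state-control value functions $Q \equiv \ell + \gamma p v$. Here there is no policy on the left to absorb $K$. When the terms are integrable we instead obtain the relation noted in \cite{he2026}:
\begin{equation}
Q_D = K \ell_S + \gamma K p_S v = K Q_S
\end{equation}

\subsection{Application to Gaussian noise and quadratic costs}

Let $\tilde{\pi}(\cdot|\eta) = \mathcal{N}(\eta,\Sigma)$ and $\ell_S(x,u) = q(x) + u^T r(x) + u^T R u$, with dynamics $x' = f(x,u)$ and $\gamma < 1$. The D-MDP then has dynamics $x' = f(x,\eta + d)$ where $d \sim \mathcal{N}(0,\Sigma)$, and cost:
\begin{equation}
(K \ell_S)(x,\eta) = \ell_S(x,\eta) + \textrm{tr}(R \Sigma)
\end{equation}
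Dropping the trace lowers every value by $(1-\gamma)^{-1} \textrm{tr}(R\Sigma)$, which does not depend on $\theta$. So charging the original cost at the noisy control or at its mean yields the same policy gradient, as found in \cite{todorov2025a}. This family has unbounded controls and typically unbounded costs, and our proof applies to it as it stands.

\subsection{Role of the existence convention}

We assumed only that the quantities in the theorem exist. Could the convention following (\ref{epi}) be relaxed, by asking merely that the total cost converge almost surely to an integrable limit? The classical doubling strategy shows that the theorem would then be false.

Let $\tilde{\pi}(\cdot|\eta) = \mathcal{N}(\eta,1)$, $\mu = 0$ and $\ell_S(x,u) = x \, \textrm{sign}(u)$. Set $x' = 2x/\gamma$ if $u > 0$, and $x' = 0$ otherwise. Start at $x = 1$ and let $N$ be the first time the control is negative. With probability $1$ this time is finite, and the total discounted cost in the S-MDP is:
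\begin{equation}
\sum\nolimits_{t=0}^{N-1} 2^t - 2^N = -1
\end{equation}
Yet $\ell_D(x,0) = 0$ for all $x$, so the total cost in the D-MDP is $0$. The convention excludes this example, because both $\ell_S^+$ and $\ell_S^-$ have infinite expected totals.

\section{Discussion}

We reduced the equivalence of the two MDPs to the regrouping (\ref{assoc}). Outside that line we used only the definitions of the value functions, and monotone convergence to exchange a sum with an expectation.

We know of three earlier proofs. The original one \cite{todorov2025a} writes a Bellman equation for each MDP, transforms one into the other by exchanging integrals, and invokes uniqueness of the solution. It is carried out in the discounted setting. The second \cite{todorov2025b} maps both MDPs to a common Markov chain with costs, and the two identities in (\ref{assoc}) appear there in integral form. It passes from these identities to the values through a separate lemma on Bellman equations, followed again by uniqueness. The present proof removes both the lemma and the uniqueness step, along with the choice of function class which that step requires.

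The third proof, by He, Mahmood and White \cite[Section 3 and Appendix C]{he2026}, is the closest to ours and already avoids uniqueness. It treats the discounted setting, under compactness and continuity assumptions which ensure that the expectations exist. It matches trajectories of one MDP with trajectories of the other, and compares the distributions of the resulting sequences of states and rewards. Under (\ref{model}) the two cost sequences generally have different distributions, so a comparison of this kind has two stages: equality in law for the states, and then conditioning on the states for the costs. Our proof can be seen as the algebra underlying that argument. Once $K$ is factored out, the expected costs in the two MDPs are the same expression $(\pi_D K p_S)^t \pi_D K \ell_S$, and there are no processes left to compare. The theorem is elementary and these earlier proofs are not long, so the gain is mainly in the number of ingredients, and in handling all settings at once.

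The tools are classical. Writing the return as a series of alternating policy and transition kernels goes back at least to Blackwell \cite{blackwell1965} and Strauch \cite{strauch1966}. For finite MDPs, (\ref{epi}) is a textbook formula \cite{puterman1994}, and separate matrices for the policy and dynamics are used for example in \cite{lagoudakis2003}. Treating a distribution over controls as a control is the idea behind relaxed controls \cite{warga1972}. The consequences of moving a processing stage between the agent and the environment are studied by Jiang \cite{jiang2019}.

\end{document}
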